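# Fair Bayes-Optimal Classifiers Under Sufficiency: A Rigidity Criterion for Group-Wise Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency-based fairness measures ask that a decision have the same predictive value in every protected group. For binary outcomes, two such measures behave very differently. Under predictive parity, optimal fair classifiers are group-wise thresholding rules unless the groups are far apart. Full sufficiency conflicts with thresholding, and hence with fairness within groups. We identify the cause, for all finite decision problems, all measures that equalize predictive values, and any number of groups. It is a *rigidity* property of the Bayes partition of the probability simplex. With rigidity and moderate disparity, every fair Bayes-optimal classifier is a thresholding rule, and the price of fairness is quadratic in the disparity. Without rigidity, the price can be linear. For full sufficiency and generic problems, rigidity holds exactly when $K\ge m+b$, where $K$ counts decisions, $m$ counts outcomes, and $b$ counts the components of the decision boundary. When $K<m+b$, thresholding fails to be optimal even for two arbitrarily close groups. Binary outcomes always fall in this second case. In contrast, with three or more outcomes, the optimal sufficient probability forecast on a fine grid is a thresholding rule even for widely different groups, and the required grid does not depend on their number.

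## 1 Introduction

Predictions now guide decisions in lending, medicine and criminal justice, and these decisions are often required to meet a statistical fairness constraint. The most accurate rule meeting the constraint, called fair Bayes-optimal, shows what the constraint will do once estimation error is removed.

Such a rule should also treat members of the same group coherently. Group-wise thresholding rules (GWTRs) do so: within each group, they give everyone the best decision under a single cost matrix. For demographic parity and equality of opportunity, the optimal rules have this form [10, 15].

For sufficiency-based measures the evidence is mixed. Zeng, Dobriban and Cheng [18] proved that all fair Bayes-optimal classifiers under predictive parity are GWTRs when the groups differ moderately, and that this can fail otherwise. They also observed that the loss of accuracy is very small. If both decisions must have equal predictive values across groups, however, the optimal rule typically departs from thresholding in all groups but one [3].

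These findings leave open whether the conflict with within-group fairness is inherent in sufficiency. We show that it is not. It depends on how the regions of the unconstrained Bayes rule fit together. Our contributions are as follows.

- **A criterion.** If the Bayes partition is rigid and the Bayes rule has moderate disparity, then all fair Bayes-optimal classifiers are GWTRs, and the price of fairness has the order of the squared disparity (Theorem 4.3).
- **A classification.** Generic rigidity is decided by a dimension count that involves only the loss and the fairness measure. For sufficiency it reads $K\ge m+b$ (Theorem 4.4).
- **A converse.** Without rigidity, two arbitrarily close groups can incur a first-order price. For sufficiency and generic problems with $K<m+b$, they can be chosen so that no fair Bayes-optimal classifier is a GWTR (Theorem 4.5).
- **Widely different groups.** With at least three outcomes, the optimal sufficient forecast on a fine grid is unique and is a GWTR, uniformly in the number of groups. With two outcomes this fails on every grid (Theorem 5.1).

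## 2 Related Literature

### 2.1 Fairness Measures

Sufficiency requires the outcome to be independent of the protected attribute given the prediction. Accurate scores satisfy it approximately [14], but turning them into decisions destroys it [8, 9]. Canetti et al. [8] restore equal predictive values by deferring some decisions.

The closest works are [18], Baumann, Hannák and Heitz [3], and Benger and Ligett [4]. The last two find the optimal binary classifier under sufficiency, for continuous and for finitely supported scores respectively. Benger and Ligett also point out that exact sufficiency becomes more restrictive as groups are added. All three treat two outcomes and two decisions. Multi-class characterizations have concentrated on independence- and separation-based measures [17, 19].

### 2.2 Geometry of Thresholding Rules

The regions of a multi-class thresholding rule form a power diagram. Power diagrams arise through duality in information design [12, 13], and they are determined by the volumes and centroids of their cells [6]. Our dual problem belongs to this family. In our setting several distributions must share their centroids, the volumes are free, and the centroids are themselves optimized.

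We also borrow four classical ideas: piecewise affine liftings of cell complexes [2, 16], reflections across the walls of a Voronoi diagram [1], differentiation of integrals over power cells [7], and decay of inverses of band matrices [11]. We prove the versions that we need.

## 3 Problem Formulation and Notations

We observe features $X$ and a protected attribute $A$ in a finite set, with $p_a=P(A=a)>0$. The outcome is $Y\in\{1,\dots,m\}$, with $m\ge2$. Let $\eta_a(x)$ be the conditional law of $Y$ given $X=x$ and $A=a$. It is a point of the simplex $\Delta\subset\mathbb R^m$, which has dimension $d=m-1$. Interiors, volumes and gradients refer to the affine hull of $\Delta$.

We assume that $Z=\eta_A(X)$ has a density $\rho_a$ given $A=a$, and write $E_a$ for the conditional expectation. A vector $w\in\mathbb R^m$ is identified with the affine function $w(z)=\langle w,z\rangle$ on $\Delta$. In particular, the all-ones vector $\mathbf 1$ is the constant function one.

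There are $K\ge2$ decisions. Decision $k$ has loss $\ell(k,y)$, and $L_k=\ell(k,\cdot)\in\mathbb R^m$. A randomized classifier $f$ outputs $\hat Y=k$ with probability $f_k(X,A)$, and has risk $R(f)=E\,\ell(\hat Y,Y)$. For a matrix $W$ with rows $W_1,\dots,W_K\in\mathbb R^m$, put
$$\Omega_k(W)=\{z\in\Delta: W_k(z)\le W_l(z)\text{ for all }l\}.$$
The Bayes rule chooses $k$ on the *cell* $\Omega_k=\Omega_k(L)$. We assume that the rows $L_k$ are distinct and that every cell has nonempty interior.

**Definition 3.1 (GWT classifier).** A classifier is a GWTR if, for each group $a$, there is a cost matrix $L^a$ with distinct rows such that $Z\in\Omega_{\hat Y}(L^a)$ almost surely given $A=a$.

For $m=K=2$ and $L^a$ near $L$, these are the usual thresholding rules. Reversed thresholds are also allowed, which only strengthens our negative results.

**Definition 3.2 (Sufficiency-based measure).** A measure is a family $S=(S_k)$ of subspaces of $\mathbb R^m$, each containing $\mathbf 1$. A classifier is *fair* if
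$$E[w_Y\mid \hat Y=k,A=a]=E[w_Y\mid \hat Y=k]$$
for all $w\in S_k$, whenever $P(\hat Y=k,A=a)>0$.

*Sufficiency* is the case $S_k=\mathbb R^m$ for all $k$. *Predictive parity* is the case $m=K=2$, with $S_k=\mathbb R^2$ for the positive decision and $S_k=\mathbb R\mathbf 1$ for the negative one.

A *fair Bayes-optimal classifier* minimizes $R$ among fair classifiers. Its risk minus the Bayes risk is the *price of fairness* $\Pi$. A minimizer exists whenever a fair classifier does, because the attainable arrays $(E_a[f_kZ])_{a,k}$ form a compact set by weak compactness, and fairness is a closed condition on them.

The predictive values of the Bayes rule are $c^a_k=E_a[Z\mid Z\in\Omega_k]$. Put $\bar c=\sum_ap_ac^a$. Let $P_k$ be the orthogonal projection onto $S_k$, and let $|v|_S^2=\sum_k|P_kv_k|^2$. We measure the disparity of the Bayes rule by
$$D^2=\sum_ap_a|c^a-\bar c|_S^2,\qquad D_\infty=\max_a|c^a-\bar c|_S .$$

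## 4 Fair Bayes-optimal Classifiers under Sufficiency-based Measures

Decisions $k$ and $l$ are *adjacent*, written $k\sim l$, if $F_{kl}=\Omega_k\cap\Omega_l$ has dimension $d-1$. We then call $F_{kl}$ a *wall*.

**Definition 4.1 (Rigidity).** A *spline* is a family $\psi=(\psi_k)$ with $\psi_k\in S_k$ and $\psi_k=\psi_l$ on every wall $F_{kl}$. Let $v\in\prod_k\operatorname{int}\Omega_k$. A *fold* at $v$ is a nonzero spline with $\psi_k(v_k)=0$ for all $k$. We call $v$ *rigid* if it has no fold.

To quantify rigidity, define for $v\in\Delta^K$
$$\Lambda(v)=\{\lambda:\lambda_k\in S_k,\ \lambda_k(v_k)=0\text{ for all }k\},$$
$$J(W)^2=\sum_{k\sim l}\operatorname{dist}\big(W_k-W_l,\ \mathbb R(L_k-L_l)\big)^2,$$
$$\sigma(v)=\min\big\{1,\ \inf\{J(\lambda):\lambda\in\Lambda(v),\ |\lambda|=1\}\big\}.$$
The infimum is the smallest singular value of an explicit matrix, and $v$ is rigid exactly when $\sigma(v)>0$.

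### 4.1 GWT Fair Bayes-Optimal Classifiers under Rigidity

**Condition 4.2.** We have $\sigma:=\sigma(\bar c)>0$ and $D_\infty\le\kappa\sigma^3$.

This condition concerns only the predictive values of the Bayes rule. It does not require the base rates, decision rates or densities of the groups to be close.

**Theorem 4.3 (Main result).** Fix $B<\infty$ and a positive continuous function $\varphi$ on $\operatorname{int}\Delta$. There are $\kappa,C>0$, depending only on $(\ell,\varphi,B)$, such that the following holds for every measure $S$ and any number of groups. If $\varphi\le\rho_a\le B$ for all $a$ and Condition 4.2 holds, then:

1. Fair Bayes-optimal classifiers exist, and all of them are GWTRs. They give every decision to every group with positive probability, and their costs can be chosen with $|L^a-L|\le CD_\infty/\sigma^3$.
2. The price of fairness satisfies $D^2/C\le\Pi\le CD^2/\sigma^2$.

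Some bound on the differences between groups is needed. Predictive parity is always rigid (Section 6), yet thresholding can fail for it when the groups are far apart [18].

### 4.2 Which Decision Problems are Rigid

Let $s$ be the dimension of the space of splines. It depends only on $\ell$ and $S$. Let $b$ be the number of connected components of the *decision boundary*, the union of the walls.

We say that the loss is in *general position* if the following holds whenever $z\in\Omega_k$. The vectors $L_l-L_k$, for the other Bayes decisions $l$ at $z$, and the coordinate vectors $e_y$, for those $y$ with $z_y=0$, are together linearly independent. Almost every loss matrix has this property.

**Theorem 4.4.**

1. If $K\ge s$, every $v$ outside a proper algebraic subset is rigid. If $K<s$, no $v$ is rigid.
2. For sufficiency and a loss in general position, $s=m+b$.

### 4.3 Without Rigidity, Fair Bayes-optimal Classifiers Need Not be Thresholding Rules

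Let $\rho$ be a continuous density on $\Delta$ that is positive in the interior, and let $c$ be its Bayes predictive values. For a bounded function $\chi$ with $\int\chi\rho=0$, let $\mathcal P_t$ be the population of two equally likely groups with densities $(1\pm t\chi)\rho$. Its disparity $D_\infty$ is $O(t)$.

**Theorem 4.5.**

1. For any measure $S$, if $c$ is not rigid, there are a Lipschitz $\chi$ and a constant $C$ such that $\mathcal P_t$ has $\Pi\ge t/C$ for all small $t>0$.
2. Consider sufficiency and a loss in general position with $K<m+b$. Suppose that $c$ avoids a certain proper algebraic subset, which is empty when $m=2$. Then a Lipschitz $\chi$ can be chosen such that, for all small $t>0$, the two groups have the same law of $Y$, the price satisfies $t/C\le\Pi\le Ct$, and no fair Bayes-optimal classifier is a GWTR.

Thus rigidity of $c$ is necessary and sufficient for the price to be $O(D^2)$ for all populations whose densities are within a factor near one of $\rho$. For sufficiency, the inequality $K\ge m+b$ generically decides whether thresholding is optimal for all such populations.

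The mechanism is simple. A fold is continuous across walls, so moving the walls does not change its expectation to first order. If two groups make the same decisions equally often but disagree about this expectation, small threshold changes cannot reconcile them.

## 5 Rounded Forecasts: Thresholding for Widely Different Groups

Suppose that we report a probability forecast in multiples of $1/n$ and are scored by the Brier loss:
$$\mathcal N=\Big\{k\in\mathbb Z_{\ge0}^m:\sum_yk_y=n\Big\},\qquad \ell(k,y)=|k/n-e_y|^2 .$$
The number of decisions now grows with $n$, so the constants of Theorem 4.3 are of no use. The next result rests on a local form of rigidity that is uniform in $n$.

**Theorem 5.1.** For every $m\ge3$ there are $n_0,\delta_0,C>0$, depending only on $m$, with the following property. Let $n\ge n_0$ and $0<\delta\le\delta_0$. Suppose that all densities are positive and satisfy
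$$|\log\rho_a(z)-\log\rho_a(z')|\le\delta\quad\text{whenever }|z-z'|\le1/n .$$
Then, for any number of groups in any proportions, the fair Bayes-optimal classifier under sufficiency is almost surely unique and is a GWTR. It gives every forecast to every group with positive probability, and $\Pi\le C\delta^2/n^2$.

For $m=2$ and all $n\ge1$ and $\delta>0$, there are two groups satisfying the same hypothesis for which no fair Bayes-optimal classifier is a GWTR.

The positive part applies, for large $n$, to any finite family of positive continuous densities on $\Delta$. If the log-densities are $\beta$-Lipschitz, then $n\ge C(1+\beta)$ suffices and $\Pi\le C\beta^2/n^4$. For comparison, rounding itself costs order $n^{-2}$. Since $\beta$ is arbitrary, the groups may be concentrated near different vertices of the simplex.

## 6 Examples

**An unconstrained decision.** If some $S_k$ contains only constants, every $v$ is rigid, by Lemma B.1. This covers predictive parity, where the quadratic price helps explain the small accuracy losses seen in [18]. It also covers parity of both predictive values when an unconstrained deferral is available.

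**Binary outcomes.** Under sufficiency, $b=K-1$ and $s=K+1$. No number of decisions gives rigidity.

**Multi-class zero-one loss.** Here $K=m$ and $b=1$, so sufficiency misses rigidity by one decision. Suppose instead that only the precision of each class is equalized, so that $S_k=\operatorname{span}(\mathbf 1,e_k)$. For $m\ge3$ the splines are $\psi_k=\alpha\mathbf 1+\beta e_k$, with $\alpha,\beta$ independent of $k$. Hence $v$ is rigid unless all $m$ precisions coincide.

The next two examples concern sufficiency. A spline satisfies $\psi_k-\psi_l=\beta_{kl}(L_k-L_l)$ for $k\sim l$. Three pairwise adjacent decisions must have equal coefficients $\beta_{kl}$, since their rows are not collinear. If such triangles link all the walls, then $s=m+1$.

**A reject option.** Add to the zero-one loss a decision with constant loss $1-\theta$. If $1/m<\theta<1/2$, all decisions are adjacent, so $s=m+1=K$ and rigidity is generic. If $1/2<\theta<1$, then $b=m$ and rigidity fails.

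**Top-$j$ prediction.** The decisions are sets of $j$ labels, and the loss is one if the outcome is missed. Adjacent sets differ by one exchange, and triangles link all the walls. For $2\le j\le m-2$ we have $K=\binom mj\ge m+1$, so rigidity is generic.

## 7 Summary and Discussion

The compatibility of a sufficiency-based measure with within-group fairness is governed by the rigidity of the Bayes partition. The same property separates a quadratic price of fairness from a linear one. Full sufficiency with binary outcomes is never rigid, so the negative conclusions drawn from that case do not carry over to richer decision problems.

Our results concern the population problem and assume that scores have densities. Condition 4.2 is sufficient but not sharp. In particular, it does not replace the explicit condition of [18] for predictive parity, which also allows atoms. We leave finite-sample guarantees open.

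## A Proof of Theorem 4.3

**Additional notations.** The constant $C$ may change from line to line. A classifier is *calibrated to* $v\in\Delta^K$ in group $a$ if
$$E_a\sum_kf_k\lambda_k(Z)=0\quad\text{for all }\lambda\in\Lambda(v).$$
It is fair exactly when it is calibrated to a common $v$ in all groups. Indeed, one can take $v_k=E[Z\mid\hat Y=k]$, with an arbitrary value if $k$ is unused.

We use some elementary geometry throughout.

- Each difference $L_k-L_l$ is nonconstant. No three rows are collinear, since the middle one would have a cell with empty interior.
- Consequently, only $k$ and $l$ are optimal at a relative interior point of $F_{kl}$. Such a point lies in $\operatorname{int}\Delta$.
- Every facet of a cell is a wall or lies in $\partial\Delta$.
- A generic segment changes cells only through walls, so the adjacency graph is connected.

The next three lemmas concern one group, with density $\varphi\le\rho\le B$ and Bayes predictive values $c$.

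**Lemma A.1.** If $f$ has excess risk $r$ over the Bayes rule, then $\sum_kE|f_k-I_{\Omega_k}(Z)|\le C\sqrt r$. If $f$ is also calibrated to $v$, then $|v-c|_S\le C\sqrt r$.

*Proof.* The event that two of the values $L_k(Z)$ differ by at most $t$ has probability at most $Ct$. Outside it, a non-Bayes decision costs at least $t$. The probability of such a decision is therefore at most $Ct+r/t$. Optimizing over $t$ gives the first claim.

For a unit vector $w\in S_k$, calibration gives
$$P(\Omega_k)\,|w(c_k)-w(v_k)|=\big|E[(I_{\Omega_k}-f_k)(w(Z)-w(v_k))]\big|\le C\sqrt r.$$
Since $P(\Omega_k)\ge\int_{\Omega_k}\varphi>0$, the second claim follows. ∎

Define $T(W)=E\min_k(L_k+W_k)(Z)$. Then $T(0)$ is the Bayes risk.

**Lemma A.2.** There are $r_0,\kappa_0>0$ such that, for $|W|\le r_0$, the matrix $L+W$ has distinct rows and cells with nonempty interior, and
$$T(W)\le T(0)+\sum_kP(\Omega_k)W_k(c_k)-\kappa_0J(W)^2 .$$

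*Proof.* The first assertions hold by continuity. It remains to bound from below
$$\Gamma=\sum_k\int_{\Omega_k}\big[L_k+W_k-\min_j(L_j+W_j)\big]\rho ,$$
whose integrand is nonnegative.

Fix a wall $F_{kl}$, a small closed $(d-1)$-ball $O$ in its relative interior, and the unit normal $\nu$ pointing into $\Omega_k$. When $d=1$, the ball is a point and carries counting measure. For $y\in O$ and $|t|\le t_0$, with $t_0$ small, the point $y+t\nu$ lies in a compact subset of $\operatorname{int}\Delta$. It belongs to $\Omega_k$ for $t\ge0$ and to $\Omega_l$ for $t\le0$. With $\mu=W_l-W_k$, we have
$$h(y,t):=(L_l+W_l-L_k-W_k)(y+t\nu)=\mu(y)+\alpha t .$$
For small $r_0$, we have $\alpha\in[1/C,C]$ and $|\mu(y)|\le\alpha t_0$.

The bracket in $\Gamma$ is at least $(-h)_+$ for $t\ge0$ and at least $h_+$ for $t\le0$. Its integral in $t$ is thus at least $\mu(y)^2/(2\alpha)$, and $\Gamma\ge C^{-1}\int_O\mu^2$. This quadratic form in $\mu$ vanishes exactly on $\mathbb R(L_k-L_l)$, so it dominates a multiple of the squared distance to that line. Averaging over the walls proves the lemma. ∎

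**Lemma A.3.** Suppose that $\varepsilon:=|c-v|_S<\kappa_0r_0\sigma(v)^2$. Among classifiers calibrated to $v$, the risk has an almost surely unique minimizer. It is a thresholding rule with costs $L+\lambda$, where $|\lambda|\le\varepsilon/(\kappa_0\sigma(v)^2)$. Its excess risk is at most $\varepsilon^2/(4\kappa_0\sigma(v)^2)$.

*Proof.* For $\lambda\in\Lambda(v)$ with $|\lambda|\le r_0$, Lemma A.2 gives
$$T(\lambda)-T(0)\le\varepsilon|\lambda|-\kappa_0\sigma(v)^2|\lambda|^2. \tag{1}$$
A maximizer $\lambda$ of $T$ on this ball therefore obeys the stated bound and is interior. Ties have probability zero, so $T$ is differentiable at $\lambda$. The first-order condition says that the rule with cells $\Omega_k(L+\lambda)$ is calibrated to $v$.

Any $f$ calibrated to $v$ has risk
$$E\sum_kf_k(L_k+\lambda_k)(Z)\ge T(\lambda),$$
with equality exactly when it agrees almost surely with this rule. Maximizing the right side of (1) bounds the excess risk. ∎

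We now prove the theorem. For small $\kappa$, Lemma A.3 applies to every group with $v=\bar c$. This gives a fair classifier and the bound $\Pi\le CD^2/\sigma^2$.

Let $f$ be any fair Bayes-optimal classifier, calibrated to $v$. By Lemma A.1,
$$D^2+|v-\bar c|_S^2=\sum_ap_a|v-c^a|_S^2\le C\,\Pi .$$
This proves the lower bound on $\Pi$. It also gives $|v-\bar c|_S\le CD/\sigma\le C\kappa\sigma^2$.

For a unit $\lambda\in\Lambda(v)$, the family $\lambda'_k=\lambda_k-\lambda_k(\bar c_k)\mathbf 1$ lies in $\Lambda(\bar c)$, and $|\lambda-\lambda'|\le C|v-\bar c|_S$. Since $J$ is a seminorm,
$$\sigma(v)\ge\sigma-C|v-\bar c|_S\ge\sigma/2$$
for small $\kappa$. Moreover, $|c^a-v|_S\le CD_\infty/\sigma\le C\kappa\sigma^2$ for every $a$.

Hence Lemma A.3 applies at this $v$ in every group. Replacing $f$ by the resulting rules preserves fairness, and it strictly lowers the risk unless $f$ already agrees with them. So $f$ is a GWTR with $|L^a-L|\le CD_\infty/\sigma^3$. Its cells have nonempty interior by Lemma A.2. ∎

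## B Proof of Theorem 4.4

**Lemma B.1.** Let $v_k\in\operatorname{int}\Omega_k$, and let $\psi$ be a spline with $\psi_k(v_k)=0$ for all $k$. If $\psi_j=0$ for one $j$, then $\psi=0$.

*Proof.* For $l\sim j$, the affine function $\psi_l$ vanishes on $F_{jl}$ and at $v_l$, which lies off the hyperplane of that wall. Thus $\psi_l=0$. The adjacency graph is connected, so the claim follows. ∎

**Part 1.** The folds at $v$ are the nonzero elements of the kernel of the evaluation map
$$\mathrm{ev}_v:\psi\mapsto(\psi_k(v_k))_k\in\mathbb R^K .$$
We show that this map has rank $\min(s,K)$ outside a proper algebraic subset. Its minors are polynomials in $v$, so it suffices to find one such $v$.

Choose $v_1,\dots,v_K$ in turn. Let $N_j$ be the space of splines with $\psi_i(v_i)=0$ for all $i\le j$. If some $\psi\in N_{j-1}$ has $\psi_j\ne0$, choose $v_j\in\operatorname{int}\Omega_j$ with $\psi_j(v_j)\neq0$. The dimension then drops by one. Otherwise, choose $v_j\in\operatorname{int}\Omega_j$ arbitrarily.

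If the dimension drops at every step, the rank is $K$. If not, there is a $j$ such that every $\psi\in N_K$ has $\psi_j=0$. Lemma B.1 then gives $N_K=0$, and the rank is $s$. This proves part 1, since for $K<s$ the kernel is nontrivial at every $v$.

**Part 2.** We first show that, in general position, *cells that meet are adjacent*. Let $z\in\Omega_k\cap\Omega_l$. The vectors in the definition of general position vanish at $z$, so they remain independent when $\mathbf 1$ is added. We can therefore choose a direction parallel to $\Delta$ that preserves $L_l-L_k$, increases the other tied differences $L_j-L_k$, and increases the zero coordinates of $z$. A small step reaches an interior point at which exactly $k$ and $l$ are optimal. Thus $k\sim l$.

Call three cells with a common point a *junction*. By the preceding paragraph, two walls lie in the same component of the decision boundary exactly when a chain of junctions links them.

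The nerve theorem [5] states that the nerve of a finite family of convex polytopes is homotopy equivalent to their union. The nerve of the cells is therefore contractible, and its first cohomology vanishes. So an antisymmetric $\mathbb R^m$-valued function on adjacent pairs that sums to zero around every junction has the form $W_k-W_l$.

Consequently, for every matrix $W$, every $w\in\mathbb R^m$ and every $\beta\in\mathbb R^b$, there is a unique matrix $\Psi=\Psi_W(w,\beta)$ such that
$$\Psi_1=w,\qquad \Psi_k-\Psi_l=\beta_i(W_k-W_l)\quad\text{for each wall }F_{kl}\text{ in component }i. \tag{2}$$

Each $\Psi_L(w,\beta)$ is a spline. Conversely, a spline has $\psi_k-\psi_l=\beta_{kl}(L_k-L_l)$ for $k\sim l$. Summing around a junction, whose rows are not collinear, shows that its three coefficients agree. Hence $\Psi_L$ is a linear bijection from $\mathbb R^{m+b}$ onto the splines. ∎

## C Proof of Theorem 4.5

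**Lemma C.1.** For every spline $\psi$ there is a $C$ such that $|\psi_l-\psi_k|\le C(L_l-L_k)$ on $\Omega_k$, for all $k$ and $l$.

*Proof.* Join $z\in\operatorname{int}\Omega_k$ to a generic point of $\Omega_l$. The segment visits adjacent cells $k=k_0,\dots,k_j=l$. Each $g_i=L_{k_i}-L_{k_{i-1}}$ is nonincreasing along it and vanishes at the corresponding crossing, so $g_i(z)\ge0$. Now $L_l-L_k=\sum_ig_i$, while $\psi_l-\psi_k=\sum_i\beta_ig_i$ with bounded coefficients. This proves the inequality in the interior, and continuity extends it to $\Omega_k$. ∎

In particular, the pieces of a spline define a continuous, piecewise affine, and hence Lipschitz function on $\Delta$. We also denote it by $\psi$.

**Lemma C.2.** Let $g$ be continuous on $\Delta$. As $L',L''\to L$, with $W=L'-L''$,
$$\int_{\Omega_k(L')}g-\int_{\Omega_k(L'')}g=\sum_{l:\,l\sim k}\int_{F_{kl}}\frac{g\,(W_l-W_k)}{|\nabla(L_l-L_k)|}+o(|W|).$$

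*Proof.* Replace the $K-1$ inequalities defining the cell one at a time. For inequality $l$, use coordinates $y+t\nu$, where $y$ lies in the hyperplane $\{L_l=L_k\}$ and $\nu$ is the unit gradient of $L_l-L_k$. The two half-spaces are $\{t\ge t'(y)\}$ and $\{t\ge t''(y)\}$. Uniformly for bounded $y$, both bounds tend to zero and
$$t''(y)-t'(y)=\frac{(W_l-W_k)(y)}{|\nabla(L_l-L_k)|}+o(|W|).$$
Between these bounds, the other constraints, including membership in $\Delta$, eventually all hold if $k\sim l$ and $y$ is in the relative interior of $F_{kl}$. One of them eventually fails if $y\notin\Omega_k$. The remaining $y$ form a null set in the hyperplane. Fubini's theorem and dominated convergence give the formula. ∎

### The lower bound on the price

Let $\psi$ be a fold at $c$, so that $\int\psi\rho=0$. Let $\chi$ be any bounded function with $\int\chi\rho=0$ and $I:=\int\chi\psi\rho>0$. For part 1, take $\chi=\psi$.

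Let $f$ be fair for $\mathcal P_t$, calibrated to $v$, with excess risk $r$. Write $q_k^\pm=E_\pm f_k$. Calibration and Lemma C.1 give
$$\sum_kq_k^\pm\psi_k(v_k)=E_\pm\sum_kf_k\psi_k(Z)=\pm tI+O(r).$$
By Lemma A.1, both $|q_k^+-q_k^-|$ and $|\psi_k(v_k)|=|\psi_k(v_k)-\psi_k(c_k)|$ are $O(t+\sqrt r)$. Subtracting the two identities gives $2tI\le C(t^2+r)$. Hence $r\ge t/C$ for small $t$, which proves part 1.

### The population for part 2

We require that $\mathrm{ev}_c$ be onto and that the vectors $c_k$ have rank $\min(m,K)$. By Appendix B, this excludes only a proper algebraic subset. For $m=2$ both requirements always hold: the $c_k$ are distinct, and Lemma B.1 shows that $\ker\mathrm{ev}_c$ has dimension at most one, while $s=K+1$.

The kernel of $\mathrm{ev}_c$ has dimension $m+b-K$. Its globally affine elements form a space of the smaller dimension $(m-K)_+$. So there is a fold $\psi$ that is not affine. Let $\chi$ be $\psi$ minus its $L^2(\rho)$ projection onto the affine functions. Then $I=\int\chi^2\rho>0$, and the lower bound applies. Also $\int z\chi\rho=0$, so the groups have the same law of $Y$.

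For the upper bound, put
$$N_k=\int_{\Omega_k}z\chi\rho,\qquad G_\pm=E_\pm ZZ^\top .$$
We have $\sum_kN_k=0$, and $G_\pm^{-1}$ is bounded for small $t$. With $\theta=Ct$ and $C$ large enough,
$$f_k^\pm(z)=(1-\theta)I_{\Omega_k}(z)+\frac\theta K\mp(1-\theta)\,t\,\langle G_\pm^{-1}N_k,z\rangle$$
defines a classifier. In both groups,
$$E_\pm[f_k^\pm Z]=(1-\theta)\int_{\Omega_k}z\rho+\frac\theta K\int z\rho .$$
It therefore satisfies sufficiency, and $\Pi\le Ct$.

### No optimal classifier is a GWTR

Suppose that, along a sequence $t\to0$, some fair Bayes-optimal classifier is a GWTR with costs $L^\pm$, calibrated to $v$. By the upper bound and Lemma A.1, its cells converge in measure to the Bayes cells, and $v\to c$.

**Step 1: we may assume that $L^\pm\to L$.** For $k\sim l$, any limit of the normalized difference $L_k^+-L_l^+$ is nonpositive on $\Omega_k$ and nonnegative on $\Omega_l$. Hence
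$$L_k^+-L_l^+=\beta_{kl}\,(L_k-L_l+o(1)),\qquad\beta_{kl}>0 .$$
Sum around a junction and divide by the largest of the three coefficients. Since the rows are not collinear, the ratios of these coefficients tend to one. Using (2), we can thus rescale the differences in each component by a positive number and obtain a matrix converging to $L$.

This rescaling does not change the rule. Let $\hat\Omega_k$ be the subset of $\Delta$ defined by $L^+_k\le L^+_l$ for the adjacent $l$ only. It is unchanged by rescaling, and it contains the $k$th cell of either matrix. All its limit points as $t\to0$ lie in $\Omega_k$. Nonadjacent Bayes cells are disjoint, so for small $t$ the sets $\hat\Omega_k$ overlap only in null sets. Both families of cells cover $\Delta$, so both agree with $(\hat\Omega_k)$ up to null sets. The same argument applies to $L^-$.

**Step 2: we may assume that $W=L^+-L^-$ is orthogonal to all splines.** The linear maps $\Psi_{L^+}$ converge to the bijection $\Psi_L$. Hence there is $(w,\beta)=o(1)$ such that $L^++\Psi_{L^+}(w,\beta)-L^-$ is orthogonal to the splines. Adding $\Psi_{L^+}(w,\beta)$ multiplies each wall difference by $1+\beta_i>0$. As in Step 1, the rule is unchanged.

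**Step 3: linearization.** Define, with each wall counted once,
$$H(W,\lambda)=\sum_{k\sim l}\int_{F_{kl}}\frac{(W_k-W_l)(\lambda_k-\lambda_l)\,\rho}{|\nabla(L_k-L_l)|}.$$
For $\lambda\in\Lambda(c)$, apply calibration in both groups to the family $\lambda_k-\lambda_k(v_k)\mathbf 1$, which tends to $\lambda$. Subtracting the two identities and using Lemma C.2 gives
$$H(W,\lambda)=2t\sum_k\int_{\Omega_k}\lambda_k\chi\rho+o(|W|+t).$$
Along a subsequence, $(W,t)/(|W|+t)$ converges to a nonzero pair $(W^*,\tau)$. Then $W^*$ is orthogonal to the splines, and
$$H(W^*,\lambda)=2\tau\sum_k\int_{\Omega_k}\lambda_k\chi\rho\qquad\text{for all }\lambda\in\Lambda(c).$$

Taking $\lambda=\psi$ gives $0=2\tau I$, so $\tau=0$. Since $\mathrm{ev}_c$ is onto, there is a spline $\phi$ with $W^*-\phi\in\Lambda(c)$. Taking $\lambda=W^*-\phi$ gives $H(W^*,W^*)=0$. Thus $W^*$ is a spline, and so $W^*=0$. This contradicts $(W^*,\tau)\ne0$. ∎

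## D Proof of Theorem 5.1

For $m=2$, apply Theorem 4.5(2) with $\rho$ uniform. The resulting log-densities are $O(t)$-Lipschitz, so they satisfy the hypothesis for small $t$.

From now on $m\ge3$, and all constants depend only on $m$. We first prove uniform rigidity, then construct a fair GWTR, and finally compare it with every fair classifier.

### Rescaling and linearization

Put $U=nZ$. Up to an additive constant and the factor $2/n^2$, the risk is $\tilde R(f)=E\,\frac12|U-\hat Y|^2$. In this appendix, $\Omega_k$ is the Voronoi cell of $k\in\mathcal N$ in $n\Delta$, and $c_k$ is its centroid for Lebesgue measure.

Let $V=\mathbf 1^\perp$, and give $V^{\mathcal N}$ the norm $\|\lambda\|=\max_k|\lambda_k|$. For $\lambda$ and $v-c$ in $V^{\mathcal N}$ with norms at most a small $r$, consider the costs
$$Q_k(u)=\tfrac12|u-k|^2+\langle\lambda_k,u-v_k\rangle .$$
Apart from the common term $\frac12|u|^2$, they are affine, and their gradients differ by at least one. So they define a thresholding rule. Every point of $n\Delta$ is within $\sqrt m$ of $\mathcal N$, which gives
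$$\gamma_k(u):=Q_k(u)-\min_lQ_l(u)\ge\tfrac14|u-k|^2-C. \tag{3}$$
The cell of $k$ thus lies within bounded distance of $k$, and it depends only on decisions within bounded distance.

For any fixed integer radius $R$, the parts of $n\Delta-k$ and $\mathcal N-k$ within distance $R$ of the origin depend only on $(\min(k_y,R))_y$. There are therefore only *finitely many local configurations*, over all $n$ and $k$. In particular, for small $r$ all cell volumes lie in $[1/C,C]$.

Apply Lemma C.2 to each local configuration, with $g$ a coordinate of $u-c_k$. Replacing $v_l$ by $c_l$ in $Q_l$ changes it by $O(r^2)$. It follows that the Lebesgue centroids of the new cells are $c-\mathsf M\lambda+o(r)$, uniformly in $n$ and $k$, where
$$|\Omega_k|(\mathsf M\lambda)_k=\sum_{l:\,l\sim k}\frac1{|k-l|}\int_{F_{kl}}(u-c_k)\,[\lambda]_{kl}(u),$$
$$[\lambda]_{kl}(u)=\langle\lambda_k,u-c_k\rangle-\langle\lambda_l,u-c_l\rangle .$$

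On a set of bounded diameter, the density of $U$ in any group varies by a factor at most $e^{C\delta}$. The centroids in group $a$ are therefore
$$c-\mathsf M\lambda+\xi^a(\lambda,v),\qquad\|\xi^a(\lambda,v)\|\le C\delta+r\,\omega(r). \tag{4}$$
Here $\xi^a$ is continuous, and $\omega(r)\to0$ as $r\to0$, with $\omega$ depending only on $m$.

### Uniform rigidity

**Lemma D.1.** If $n\ge m(2m+1)$, then $\mathsf M$ and $\mathsf M^{-1}$ are bounded by $C$ as operators for the norm $\|\cdot\|$.

*Proof.* The operator $\mathsf M$ has bounded blocks and couples only decisions at bounded distance, so it is bounded. It is self-adjoint for the inner product with weights $|\Omega_k|$, and its quadratic form is
$$H(\lambda)=\sum_{k\sim l}|k-l|^{-1}\int_{F_{kl}}[\lambda]_{kl}^2 .$$

Points $k$ and $l=k+e_i-e_y$ of $\mathcal N$ are adjacent, since they are the only nearest lattice points to their midpoint. Suppose that all their coordinates are at least $2m$. Their cells are then centrally symmetric, so $c_k=k$ and $c_l=l$. Let $\tau_{iy}$ exchange coordinates $i$ and $y$. On the wall we have $u-l=\tau_{iy}(u-k)$, and these vectors span $V$. Hence
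$$[\lambda]_{kl}=0\text{ on }F_{kl}\quad\Longleftrightarrow\quad\lambda_l=\tau_{iy}\lambda_k .$$

Let $j\in\mathcal N$ have all coordinates at least $2m+1$. Given $y\ne y'$, choose a third index $i$. *This is where $m\ge3$ is used.* The points
$$j,\qquad j+e_i-e_y,\qquad j+e_i-e_{y'}$$
are pairwise adjacent. If the three jumps vanish, then
$$\lambda_j=\tau_{iy'}\tau_{yy'}\tau_{iy}\lambda_j=\tau_{yy'}\lambda_j .$$
If this holds for all $y,y'$, the coordinates of $\lambda_j$ are equal. They sum to zero, so $\lambda_j=0$.

Every $k\in\mathcal N$ is joined to such a $j$ by at most $m(2m+1)$ steps of the form $e_i-e_y$ within $\mathcal N$. As in Lemma B.1, the equality $\lambda_j=0$ propagates along this path if the jumps vanish. So if all jumps within a suitable bounded distance of $k$ vanish, then $\lambda_k=0$.

There are finitely many local configurations, so $|\lambda_k|^2$ is at most $C$ times the part of $H(\lambda)$ from these walls. Summing over $k$ shows that the spectrum of $\mathsf M$ lies in $[1/C_1,C_1]$ for some constant $C_1$.

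Finally, write
$$\mathsf M^{-1}=C_1^{-1}\sum_{h\ge0}(\mathrm{Id}-\mathsf M/C_1)^h .$$
Each block row of the $h$th term has at most $C(h+1)^d$ nonzero blocks. Each block has norm at most $C(1-C_1^{-2})^h$. The row sums are thus summable in $h$, uniformly in $n$. ∎

### Construction of a fair GWTR

Consider tuples $((\lambda^a)_a,v)$ with $\|\lambda^a\|\le r$ and $\|v-c\|\le r$. Let $q^a_k>0$ be the probability of cell $k$ in group $a$ under the costs given by $(\lambda^a,v)$. Put
$$x^a=\mathsf M^{-1}\xi^a(\lambda^a,v),\qquad \bar x_k=\frac{\sum_ap_aq_k^ax_k^a}{\sum_ap_aq_k^a}.$$
Map the tuple to $((x^a-\bar x)_a,\ c+\mathsf M\bar x)$.

By (4) and Lemma D.1, the norms of $x^a-\bar x$ and $\mathsf M\bar x$ are at most $C_2(\delta+r\omega(r))$. Choose $r=2C_2\delta$, and take $\delta_0$ so small that $C_2\omega(r)\le\frac12$. We then have a continuous self-map of a compact convex set, so Brouwer's theorem gives a fixed point.

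At the fixed point, the centroids (4) equal $c+\mathsf M\bar x=v$ in every group. The corresponding GWTR $f^*$ therefore satisfies sufficiency. Moreover,
$$\sum_ap_aq_k^a\lambda_k^a=0\qquad\text{for every }k. \tag{5}$$

Where $f^*$ chooses $k$ and the Bayes rule chooses $l\neq k$, we have $0\le|u-k|^2-|u-l|^2\le Cr$. For each $k$, these points lie in boundedly many slabs of width $Cr$, and have probability at most $Crq^a_k$ in group $a$. The rescaled excess risk of $f^*$ is thus at most $Cr^2$. This proves $\Pi\le C\delta^2/n^2$.

### Global optimality and uniqueness

Let $f$ be any classifier satisfying sufficiency. Put $\tilde q_k^a=E_af_k$ and $\tilde v_k=E[U\mid\hat Y=k]$, with $\tilde v_k=v_k$ if $k$ is unused. Let $\gamma^a_k$ be the gaps in (3) for the costs of $f^*$ in group $a$. Taking expectations of these costs gives
$$\tilde R(f)-\tilde R(f^*)=\Gamma-\sum_kX_k, \tag{6}$$
where
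$$\Gamma=\sum_ap_aE_a\sum_kf_k\gamma_k^a,\qquad X_k=\sum_ap_a\tilde q_k^a\langle\lambda_k^a,\tilde v_k-v_k\rangle .$$
We charge each $X_k$ to the cost of moving individuals into and out of decision $k$. This cost is
$$g_k^a=E_a[f_k\gamma_k^a]+E_a\Big[f_k^*\sum_lf_l\gamma_l^a\Big],\qquad\text{with}\quad\sum_{k,a}p_ag_k^a=2\Gamma .$$

Fix $k$ and $a$, and write $q,\tilde q,g$ for the corresponding quantities. For $0<t\le1$, let $B_t$ consist of the points outside the $k$th cell of $f^*$ where $\gamma^a_k\le t$, together with the points inside it where $\gamma^a_l\le t$ for some $l\ne k$. By (3), $B_t$ lies within bounded distance of $k$, and in boundedly many slabs $\{|Q_k-Q_l|\le t\}$. Its probability is therefore at most $Ctq$.

Outside $B_t$, each move into or out of decision $k$ costs at least $t$. Also $|u-v_k|\le C(1+\gamma^a_k(u))$, again by (3). Hence
$$E_a\big[|f_k-f_k^*|\,(1+|U-v_k|)\big]\le C(tq+g/t).$$
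Put $\varepsilon=|\tilde v_k-v_k|$, which does not depend on $a$. Since $\tilde q\,(\tilde v_k-v_k)=E_a[(f_k-f_k^*)(U-v_k)]$, optimizing over $t$ gives
$$\max\{|\tilde q-q|,\ \tilde q\,\varepsilon\}\le C_3(\sqrt{qg}+g). \tag{7}$$

Fix $\theta\in(0,1)$ with $C_3(\sqrt\theta+\theta)\le\frac12$. There are two kinds of groups.

- If $g\le\theta q$, then (7) gives $\tilde q\ge q/2$ and $\varepsilon\le\min\{1,4C_3\sqrt{g/q}\}$. It follows that $|\tilde q-q|\,\varepsilon\le Cg$.
- If $g>\theta q$, then (7) gives $|\tilde q-q|\le Cg$ and $\tilde q\,\varepsilon\le Cg$.

If some group is of the first kind, then $\varepsilon\le1$, so $|\tilde q-q|\,\varepsilon\le Cg$ in every group. In this case we use (5) to replace $\tilde q^a_k$ by $\tilde q^a_k-q^a_k$ in $X_k$. If no group is of the first kind, then $\tilde q\,\varepsilon\le Cg$ in every group, and we bound $X_k$ directly. In both cases,
$$|X_k|\le Cr\sum_ap_ag_k^a .$$

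For small $\delta_0$, equation (6) now gives
$$\tilde R(f)-\tilde R(f^*)\ge(1-2Cr)\Gamma\ge\Gamma/2 .$$
Ties have probability zero, so $\Gamma=0$ only if $f=f^*$ almost surely. Thus $f^*$ is the unique fair Bayes-optimal classifier. ∎
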